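# A short proof of tight worst-case bounds for metric vehicle routing with stochastic demands and detour-to-depot recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the vehicle routing problem with stochastic demands (VRPSD), the shortest feasible plan may be expensive once the trips caused by capacity violations are counted. For metric costs and detour-to-depot recourse, Fukasawa, Ota and Wan bounded the loss when each route fails at most $t$ times. The factor is $1+t$ under expected capacity constraints and $1+t\epsilon$ under chance constraints with tolerance $\epsilon$. They proved both bounds tight for $t=1$, using two constructions with a growing number of customers and vehicles. We obtain both tightness results from one construction with three customers, one vehicle and a single random demand, whose analysis consists of comparing three routes. We also observe that the first bound holds with factor 2 for any number of failures.

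*Keywords:* Routing, Stochastic programming, Chance constraints, Worst-case analysis

## 1. Introduction

The Capacitated Vehicle Routing Problem (CVRP), which goes back to Dantzig & Ramser (1959), asks for shortest routes that serve all customers without overloading a vehicle. In the Vehicle Routing Problem with Stochastic Demands (VRPSD), the routes are fixed before the demands are known, so a vehicle may run out of capacity along the way. Under the *detour-to-depot* recourse policy, each such *failure* is repaired by a round trip to the depot. We assume this policy and the triangle inequality throughout.

A model for the VRPSD must specify which routes are allowed and which costs are counted. The two-stage model (2S-VRPSD; see Gendreau et al. (1995); Laporte et al. (2002)) allows the same routes as the CVRP with expected demands, and adds the expected recourse cost to the objective. The chance-constraint model (CC-VRPSD; see Stewart & Golden (1983); Dinh et al. (2018)) allows routes that fail with probability at most $\epsilon$, and counts only their length. Fukasawa et al. (2022) introduced a combined model (2SCC-VRPSD), which adds the recourse cost to the objective of CC-VRPSD.

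The main theoretical result of Fukasawa et al. (2022) measures the loss from omitting the recourse cost. If its routes fail at most $t\ge 1$ times, an optimal CVRP solution is within a factor $1+t$ of optimal for 2S-VRPSD. Under the same condition, an optimal CC-VRPSD solution is within a factor $1+t\epsilon$ of optimal for 2SCC-VRPSD (their Theorems 2 and 5). For $t=1$, neither factor can be reduced (their Theorems 8 and 9).

Most of the work lies in the tightness proofs. These place $n^2$ customers on a circle around the depot and use $n$ vehicles, with $n$ growing as the ratio approaches its limit. Each bound has its own correlated demand distribution. For each, one determines the route sizes of feasible solutions, identifies the shortest solution, regroups the customers so that no route fails, and tunes their spacing against $n$.

To our knowledge, no other proof of these tightness results has appeared, and related worst-case analyses concern different ratios. Bertazzi & Secomandi (2020) bound the benefit of preventive restocking. Hoogendoorn & Spliet (2025) and Legault et al. (2025) study the cost of imposing expected capacity constraints. Zhao & Xiao (2026) compare fixed-order policies with adaptive ones.

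Our proof rests on the observation that a good solution need not avoid a failure: it is enough to move the failure next to the depot. This is impossible when all customers are equally far from the depot, but with one distant customer and two nearby ones it only takes a change of visiting order. With a single vehicle there is no partition to analyze, and all solutions have the same demand, so feasibility is checked once. The same calculation then gives both tightness results. That the visiting order affects the recourse cost is classical (Dror & Trudeau (1986); Dror et al. (1989)), as is the fact that planning with expected demands can be suboptimal (Louveaux (1998)). Our contribution is an instance of the smallest possible size in which this effect accounts for the whole worst-case gap.

We also prove the upper bounds, replacing $1+t$ by 2, so that the result is established in full without relying on any earlier theorem.

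## 2. Preliminaries

We use the model of Fukasawa et al. (2022). An instance has a complete graph on a depot $0$ and a set of customers $V_+$, positive edge costs $c$ satisfying the triangle inequality, a number of vehicles $k$, and an integer capacity $C>0$. The demand vector $d\in\mathbb Z_+^{V_+}$ is random and takes finitely many values, called *scenarios*. We write $\bar d=\mathsf E[d]$.

A *route* $R=(v_1,\dots,v_\ell)$ leaves the depot, visits $\ell\ge1$ distinct customers and returns. We identify it with its reversal. Its length is $c(R)=c_{0v_1}+c_{v_1v_2}+\dots+c_{v_\ell 0}$ and its demand is $d(R)=\sum_i d(v_i)$. When traversed from $v_1$ to $v_\ell$, the route has one *failure at $v_j$*, of cost $2c_{0v_j}$, for each integer $h\ge1$ such that

$$\sum_{i<j}d(v_i)\le hC<\sum_{i\le j}d(v_i). \tag{1}$$

In either direction, the number of failures is therefore

$$N(R)=|\{h\in\mathbb Z: h\ge 1,\ hC<d(R)\}|\le d(R)/C. \tag{2}$$

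We say that $R$ *fails at most $t$ times* if $N(R)\le t$ in every scenario. The *recourse cost* $Q(R)$ is the expected total cost of the failures, in the direction for which this expectation is smaller.

A *solution* $x$ is a set of $k$ routes that partition $V_+$. Its *first-stage cost* and *total cost* are

$$c(x)=\sum_{R\in x}c(R),\qquad z(x)=c(x)+\sum_{R\in x}Q(R).$$

Fix $\epsilon\in(0,1)$. The two feasible regions are

$$\begin{aligned}
\mathcal X&=\{x:\bar d(R)\le C\text{ for all }R\in x\},\\
\mathcal X_{\rm CC}&=\{x:\mathsf P(d(R)>C)\le\epsilon\text{ for all }R\in x\}.
\end{aligned}$$

We denote by $\bar x$ and $\bar x_{\rm 2S}$ minimizers of $c$ and $z$ over $\mathcal X$, and by $\bar x_{\rm CC}$ and $\bar x_{\rm 2SCC}$ minimizers of $c$ and $z$ over $\mathcal X_{\rm CC}$, whenever the region in question is nonempty. These are optimal solutions of CVRP, 2S-VRPSD, CC-VRPSD and 2SCC-VRPSD, respectively.

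## 3. Theoretical bounds

We begin with the upper bounds. The argument is that of Fukasawa et al. (2022), except that in (a) we bound the expected number of failures instead of the maximum. Estimating the number of depot trips by demand over capacity is standard (see Haimovich & Rinnooy Kan (1985); Bertsimas (1992)).

**Theorem 1.** *Under the triangle inequality and detour-to-depot recourse, the following hold.*

*(a) $z(\bar x)\le 2\,z(\bar x_{\rm 2S})$. In particular, $z(\bar x)\le(1+t)\,z(\bar x_{\rm 2S})$ for every $t\ge1$.*

*(b) If each route of $\bar x_{\rm CC}$ fails at most $t$ times, then $z(\bar x_{\rm CC})\le(1+t\epsilon)\,z(\bar x_{\rm 2SCC})$.*

*Proof.* The triangle inequality gives $2c_{0v}\le c(R)$ for every customer $v$ on a route $R$, so $Q(R)\le \mathsf E[N(R)]\,c(R)$. For $R\in\bar x$, inequality (2) gives $\mathsf E[N(R)]\le\bar d(R)/C\le1$. Hence

$$z(\bar x)\le 2c(\bar x)\le 2c(\bar x_{\rm 2S})\le 2z(\bar x_{\rm 2S}).$$

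For $R\in\bar x_{\rm CC}$ we have $\mathsf E[N(R)]\le t\,\mathsf P(d(R)>C)\le t\epsilon$, and the same chain over $\mathcal X_{\rm CC}$, with $1+t\epsilon$ in place of 2, proves (b). □

For tightness, we use one family of instances for both models.

**Definition 2.** Let $p=a/b$ with integers $0<a<b$, let $r$ be a positive integer, and let $1<\lambda\le2$. The *kite instance* has one vehicle of capacity $C=2b+1$ and three customers $u,v,w$, with costs

$$c_{0u}=c_{0w}=1,\qquad c_{uw}=\lambda,\qquad c_{0v}=c_{uv}=c_{wv}=r.$$

Customers $u$ and $w$ always have demand 1. Customer $v$ has demand $C$ with probability $p$ (the *high scenario*) and demand 1 otherwise.

The triangles have sides $(1,1,\lambda)$, $(r,r,1)$ or $(r,r,\lambda)$, so the triangle inequality holds. The expected demands are integers, as $\bar d(v)=1+2a$. The parameter $\lambda$ serves only to cover two conventions for the costs. With $\lambda=2$ they are integers. With $\lambda=\sqrt{4-1/r^2}$ they are the Euclidean distances between the depot $(0,0)$ and the points $v=(r,0)$ and $u,w=(1/(2r),\pm\lambda/2)$.

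**Theorem 3.** *Let $\Delta>0$ and $\epsilon\in(0,1)$. Under detour-to-depot recourse, each of the following holds for some kite instance in which every route fails at most once.*

*(a) The solution $\bar x$ is unique, and $z(\bar x)\ge(2-\Delta)\,z(\bar x_{\rm 2S})$.*

*(b) The solution $\bar x_{\rm CC}$ is unique, and $z(\bar x_{\rm CC})\ge(1+\epsilon-\Delta)\,z(\bar x_{\rm 2SCC})$.*

*The costs may be chosen to be either integers or Euclidean distances in the plane.*

*Proof.* A kite instance has three solutions, namely the routes $(u,v,w)$, $(v,u,w)$ and $(v,w,u)$. Their common demand is $C+2\le 2C$ in the high scenario and $3\le C$ otherwise. Thus each fails once in the high scenario and never otherwise. Their expected demand is $3+2a\le 2b+1=C$. So all three belong to $\mathcal X$, and all three belong to $\mathcal X_{\rm CC}$ if $p\le\epsilon$.

The route $(u,v,w)$ has length $2r+2$ and the other two have length $2r+1+\lambda$, so $(u,v,w)$ is the unique shortest. In the high scenario its accumulated demands are $1,\ C+1,\ C+2$ in either direction. By (1) it fails at the distant customer $v$, and

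$$z(u,v,w)=2r+2+2pr\ge 2r(1+p).$$

Along $(v,u,w)$, the accumulated demands in the high scenario are $C,\ C+1,\ C+2$. This route fails at the nearby customer $u$, and

$$z(v,u,w)\le 2r+1+\lambda+2p\le 2r+5.$$

Consequently,

$$\frac{z(u,v,w)}{\min_x z(x)}\ge(1+p)\,\frac{2r}{2r+5}\ge 1+p-\frac5r .$$

Take $r\ge10/\Delta$ and a rational $p\in(0,1)$, with $p\ge1-\Delta/2$ for (a) and $\epsilon-\Delta/2\le p\le\epsilon$ for (b). □

Theorems 1 and 3 contain Theorems 2, 5, 8 and 9 of Fukasawa et al. (2022). We add three remarks on the construction, none of which is needed for the proof.

First, no smaller instance has any gap. With at most two customers there is at most one solution for each $k$, and with a single scenario no feasible route fails. Moreover, only one demand in a kite instance is random, so the demands are independent.

Second, the same ratios are approached for every fixed number of vehicles $k$. Add $k-1$ customers with constant demand $C$ at distance 1 from the depot. In the Euclidean case, use new points of the unit circle. In the integer case, join them to the depot by unit edges and use shortest-path costs. Since all demands are positive, each new customer is alone on its route in every solution of $\mathcal X$ or $\mathcal X_{\rm CC}$. All costs therefore increase by $2(k-1)$, which does not affect the limit as $r\to\infty$.

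Third, the gap does not depend on how an exactly full vehicle is treated. Take $C=3b+2$, give $u$ and $w$ demand 2, and let the high demand of $v$ be $C-1$. The expected total demand is then $5+3a\le C$, and no accumulated demand is a multiple of $C$. The two routes compared above still fail at $v$ and at $u$, respectively.

We close with the remaining theorem of Fukasawa et al. (2022), their Theorem 10, which relates the two feasible regions. It is independent of the results above, and the proof below is a condensed form of theirs. We state the quantile hypothesis in the form used by their proof.

**Proposition 4.** *Let $q\ge0$, and let $R$ be a route whose demand $D=d(R)$ satisfies $\mathsf P(D>C)\le\epsilon$ and, if this probability is positive, $\mathsf E[D\mid D>C]\le C(1+q)$. Then:*

*(a) $\bar d(R)\le C(1+\epsilon q)$;*

*(b) if $\inf\{\alpha:\mathsf P(D\le\alpha)\ge\beta\}\le C(1-\epsilon q/\beta)$ for some $\beta\in(0,1)$, then $\bar d(R)\le C$.*

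*Proof.* Writing $y^+=\max\{y,0\}$, we have $\bar d(R)-C=\mathsf E[(D-C)^+]-\mathsf E[(C-D)^+]$. The first expectation is at most $\epsilon qC$, which gives (a). In (b), $C-D\ge\epsilon qC/\beta$ with probability at least $\beta$, so the second expectation is at least $\epsilon qC$. □

## 4. Conclusion

For metric costs and detour-to-depot recourse, omitting the recourse cost has worst-case ratio exactly 2 under expected capacity constraints. Under chance constraints, with at most one failure per route, the ratio is exactly $1+\epsilon$. Both values are approached with three customers, so neither requires a large fleet or correlated demands.

Like Fukasawa et al. (2022), we do not address the tightness of $1+t\epsilon$ for $t\ge2$, or tightness under other recourse policies. Preventive restocking would need a different example, since a cheap return to the depot after the first customer removes the expensive failure from the kite instance.
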